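\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ky}{\mathcal{K}_{y}}
\newcommand{\Kl}{\mathcal{K}_{\lambda}}

\begin{document}

\title{\LARGE \bf Conditioning of reaction-diffusion identification by exponential fitting: a short proof with exact decay rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the leading modes of a reaction-diffusion equation are fitted to finitely many samples contaminated by higher modes. Katz, Giordano and Batenkov proved that the first-order condition numbers of this fit decay exponentially in the sampling step, at any prescribed rate, once enough modes are fitted. We give a short proof of their theorem. It rests on one polynomial, which lies between zero and one at the noise nodes and is exponentially large at the node to be recovered. The only spectral information needed is that the eigenvalues increase strictly to infinity. The same computation gives the exact decay rate and the leading constants for every number of fitted modes.
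\end{abstract}

\section{Introduction and Considered Model}
Modal control of a reaction-diffusion equation requires the leading eigenvalues of its spatial operator. When the operator is unknown, these can be estimated by fitting an exponential sum to samples of an output. The modes left out of the fit then act as noise, and one wants to know how far they move the estimates.

Katz, Giordano and Batenkov \cite{KGB} answered this question to first order in the noise intensity. Their main result \cite[Theorem~2]{KGB} is that the condition numbers decay exponentially as the sampling step grows. They express the condition numbers through Hermite interpolation, and then estimate three products and one sum separately. This takes a two-sided bound $\lambda_m-\lambda_n\asymp m^2-n^2$ on the eigenvalues, a family of logarithmic integrals, comparisons of sums with integrals, and a final comparison of cubic with quadratic growth. The same authors treat measurement delays in \cite{KGBdelay} and give a journal account of the identification problem in \cite{KGBjournal}. In \cite{KBG} they study three asymptotic regimes and Prony's method. The quadratic eigenvalue bound remains central there, and the large-step result is again stated for sufficiently many fitted modes. Our comparison of proofs is with \cite{KGB}; we have not examined the proofs in \cite{KGBdelay,KGBjournal} or in the appendix of \cite{KBG}.

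The tools used below are classical. Differentiating a quadrature identity in a parameter, and inserting a polynomial with double zeros at all nodes but one, is the standard proof of A.~Markov's theorem on zeros of orthogonal polynomials \cite[Section~6.12]{Szego}. The Jacobian of the moment equations was studied in \cite{Gautschi,BY}. Factors $1-s/\phi_j$, which vanish at large nodes and are at most one at the smaller nodes, are used in the same way to handle outlying eigenvalues in conjugate gradient bounds; see \cite{GS}.

The model, taken from \cite{KGB}, is
\begin{equation}\label{eq:PDE}
\begin{aligned}
&z_t=(p(x)z_x)_x+q(x)z,\quad z(0,t)=z(1,t)=0,\\
&y(t)=\int_0^1c(x)z(x,t)\,dx,
\end{aligned}
\end{equation}
where $p>0$ and $q$ are smooth on $[0,1]$, and $c$ and $z(\cdot,0)$ belong to $L^2(0,1)$. This paper contributes the following.
\begin{enumerate}
\item We prove \cite[Theorem~2]{KGB}, for any finite number of noise modes, without eigenvalue asymptotics or integral estimates (Theorem~\ref{thm:main}). The proof uses only the linearized fitting equations, derived in Theorem~\ref{thm:IFT}.
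\item We find the exact asymptotics of the condition numbers. They show that every fitted mode except the last has exponential decay, however few modes are fitted (Corollary~\ref{cor:sharp}).
\item With one further estimate, the constants become uniform in the number of modes, and the rates of \cite[Theorem~2]{KBG} follow together (Corollary~\ref{cor:regimes}).
\end{enumerate}

\section{Preliminaries}
Write $[N]=\{1,\dots,N\}$. By Sturm--Liouville theory \cite{CH}, the Dirichlet operator $\mathcal{A}h=-(ph')'-qh$ has an orthonormal basis of eigenfunctions $\psi_j$, with eigenvalues
\begin{equation}\label{eq:order}
\lambda_1<\lambda_2<\cdots,\qquad \lambda_j\to\infty.
\end{equation}
Some eigenvalues may be negative. For $n\in[N]$ and $\Delta>0$, put
\begin{equation}\label{eq:RG}
\begin{aligned}
R&=2\sum_{j=n+1}^{N}(\lambda_j-\lambda_n),\\
G(\Delta)&=\prod_{j\neq n}\bigl(1-e^{-\Delta|\lambda_j-\lambda_n|}\bigr).
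\end{aligned}
\end{equation}
Here and below, $j\ne n$ means $j\in[N]\setminus\{n\}$, empty sums are $0$, and empty products are $1$. We suppress the dependence on $n$ and $N$. The finite product $G$ takes values in $(0,1]$, is nondecreasing, and tends to $1$ as $\Delta\to\infty$.

The next proposition is \emph{not used} in Theorems~\ref{thm:IFT} and~\ref{thm:main}. It serves only for the uniform statements in Remark~\ref{rem:uniform} and Corollary~\ref{cor:regimes}.

\begin{prop}\label{prop:gap}
There are $b>0$ and $\beta\ge0$ with $|\lambda_j-bj^2|\le\beta$ for all $j$. Moreover, $g:=\inf_j(\lambda_{j+1}-\lambda_j)>0$, and $G(\Delta)\ge e^{-\pi^2/(3g\Delta)}$ for all $n\le N$ and $\Delta>0$.
\end{prop}
\begin{proof}
Liouville's substitution $r=\int_0^xp^{-1/2}$, $u=p^{1/4}h$ turns $\mathcal{A}$ into the Dirichlet operator $-d^2/dr^2+V$ on an interval $(0,\ell)$, with bounded potential $V=p^{-1/4}(p^{1/4})_{rr}-q$. By the min-max principle, $|\lambda_j-(\pi j/\ell)^2|\le\|V\|_\infty$. The gaps are thus positive and tend to infinity, so $g>0$. Using $|\lambda_j-\lambda_n|\ge g|j-n|$ and expanding the logarithm,
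\begin{align*}
-\log G(\Delta)&\le2\sum_{k,l\ge1}\frac{e^{-g\Delta kl}}{l}
=\sum_{l\ge1}\frac{2}{l(e^{g\Delta l}-1)}\\
&\le\frac{2}{g\Delta}\sum_{l\ge1}\frac1{l^2}=\frac{\pi^2}{3g\Delta}.
\end{align*}
\end{proof}

\section{The Identification Objective}

\subsection{Samples and assumptions}
With $c_j=\langle c,\psi_j\rangle$ and $z_j(0)=\langle z(\cdot,0),\psi_j\rangle$, the output of \eqref{eq:PDE} is $y(t)=\sum_{j\ge1}c_jz_j(0)e^{-\lambda_jt}$. Let $N$ be the number of fitted modes (called $N_1$ in \cite{KGB}), and let $\mathcal{T}=\{N+1,\dots,N+N_2\}$ index the noise modes. The hypotheses are those of \cite{KGB}.

\begin{assumption}
The coefficients $c_n$, $n\in[N]$, are known and nonzero, and $c_j=0$ for $j>N+N_2$. For $m\in\mathcal{T}$ we have $c_m=\epsilon\tilde c_m$, where $|\tilde c_m|\le M_c|c_n|$ for all $n\in[N]$.
\end{assumption}

\begin{assumption}
For $n\in[N]$ and $m\in\mathcal{T}$, we have $z_n(0)\ne0$ and $|z_m(0)|\le M_z|z_n(0)|$.
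\end{assumption}

\begin{assumption}
The data are the $2N$ samples $y(k\Delta)$, $0\le k<2N$, for some $\Delta>0$.
\end{assumption}

Set $y_n=c_nz_n(0)\neq0$ for $n\in[N]$, and $y_m=\tilde c_mz_m(0)$ for $m\in\mathcal{T}$. The \emph{nodes} $\phi_j=e^{-\Delta\lambda_j}$ are positive and strictly decreasing in $j$, and
\begin{equation}\label{eq:samples}
y(k\Delta)=\sum_{j=1}^{N}y_j\phi_j^k+\epsilon\sum_{m\in\mathcal{T}}y_m\phi_m^k.
\end{equation}
With $M_y=M_cM_z$, the assumptions give
\begin{equation}\label{eq:Y}
Y:=\sum_{m\in\mathcal{T}}|y_m|\le N_2M_y|y_n|,\qquad n\in[N].
\end{equation}

\subsection{Reconstruction criterion and considered regime}
Let $P=\{y_j,\lambda_j\}_{j=1}^N$. For real parameters $\hat P=\{\hat y_j,\hat\lambda_j\}_{j=1}^N$, define
\[
\mathcal{F}(\hat P;\epsilon)=\Bigl(\sum_{j=1}^N\hat y_je^{-k\Delta\hat\lambda_j}-y(k\Delta)\Bigr)_{k=0}^{2N-1}.
\]
\begin{definition}
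Following \cite{KGB}, a zero of $\mathcal{F}(\cdot\,;\epsilon)$ is called an \emph{$\epsilon$-approximation}. Along a differentiable branch $\hat P(\epsilon)$ of such zeros with $\hat P(0)=P$, the \emph{first-order condition numbers} are
\[
\Ky(n)=\hat y_n'(0),\qquad \Kl(n)=\hat\lambda_n'(0).
\]
\end{definition}
The objective is to bound them when $N$ and $N_2$ are fixed and $\Delta\to\infty$.

\section{Condition Numbers: First-Order Analysis}
We first check that the condition numbers are well defined. This is \cite[Theorem~1]{KGB}, with the derivative written as an identity for test polynomials.

\begin{theorem}\label{thm:IFT}
Fix $\Delta>0$. For $\epsilon$ in some interval $(-\epsilon_*,\epsilon_*)$ there is a continuously differentiable branch $\hat P(\epsilon)$ of $\epsilon$-approximations with $\hat P(0)=P$. Up to the order of its $N$ pairs, $\hat P(\epsilon)$ is the only $\epsilon$-approximation. Every real polynomial $f$ of degree less than $2N$ satisfies
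\begin{multline}\label{eq:test}
\sum_{j=1}^N\bigl[\Ky(j)f(\phi_j)-\Delta y_j\Kl(j)\,\phi_jf'(\phi_j)\bigr]\\
=\sum_{m\in\mathcal{T}}y_mf(\phi_m).
\end{multline}
\end{theorem}
\begin{proof}
By \eqref{eq:samples}, the inner product of $\mathcal{F}$ with the coefficient vector of $f$ is
\begin{equation}\label{eq:pair}
\sum_{j=1}^N\bigl[\hat y_jf(e^{-\Delta\hat\lambda_j})-y_jf(\phi_j)\bigr]-\epsilon\sum_{m\in\mathcal{T}}y_mf(\phi_m).
\end{equation}
At $(P;0)$, its derivatives in $\hat y_j$ and $\hat\lambda_j$ are $f(\phi_j)$ and $-\Delta y_j\phi_jf'(\phi_j)$. If all of these vanish, then $f$ has $N$ double zeros, so $f=0$. Hence the square matrix $\partial_{\hat P}\mathcal{F}(P;0)$ has independent rows, and the implicit function theorem provides the branch. Expression \eqref{eq:pair} vanishes along it, and differentiation at $\epsilon=0$ gives \eqref{eq:test}.

Uniqueness follows by the usual argument for Prony systems. Shrink $\epsilon_*$ so that $\hat P(\epsilon)$ has distinct exponents and nonzero amplitudes. Associate with each $\epsilon$-approximation the signed measure with masses $\hat y_j$ at the points $e^{-\Delta\hat\lambda_j}$. Two such measures agree on polynomials of degree less than $2N$. These polynomials take arbitrary values on the at most $2N$ points involved, so the measures coincide. The measure of $\hat P(\epsilon)$ has exactly $N$ atoms, and therefore determines the pairs up to order.
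\end{proof}

We now come to the main result. Its part (ii) is \cite[Theorem~2]{KGB}.

\begin{theorem}\label{thm:main}
(i) For all $N\ge1$, $n\in[N]$ and $\Delta>0$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
|\Ky(n)|&\le(2N-1)\,Y\,G(\Delta)^{-3}e^{-R\Delta},\\
|\Kl(n)|&\le N_2M_y\,G(\Delta)^{-2}\Delta^{-1}e^{-R\Delta}.
\end{aligned}
\end{equation}
(ii) Given $n\in\mathbb{N}$ and $\rho>0$, there is an integer $N^*>n$ such that, for each $N>N^*$ and all sufficiently large $\Delta$,
\begin{equation}\label{eq:target}
|\Ky(n)|\le\zeta_y\frac{e^{-\rho\Delta}}{\Delta},\qquad
|\Kl(n)|\le\zeta_\lambda\frac{e^{-\rho\Delta}}{\Delta}.
\end{equation}
One may take $\zeta_y=8(2N-1)Y$ and $\zeta_\lambda=4N_2M_y$.
\end{theorem}
\begin{proof}
Let
\[
W(s)=\prod_{j\ne n}\Bigl(1-\frac{s}{\phi_j}\Bigr)^2.
\]
Apply \eqref{eq:test} to $(1-s/\phi_n)W(s)$ and then to $W(s)$. Both have degree less than $2N$, and their double zeros remove all terms with $j\ne n$. What remains is
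\begin{equation}\label{eq:two}
\Delta y_n\Kl(n)=\frac{S_1}{W(\phi_n)},\qquad
\Ky(n)=\frac{S_0+DS_1}{W(\phi_n)},
\end{equation}
where
\begin{align*}
S_i&=\sum_{m\in\mathcal{T}}y_m\Bigl(1-\frac{\phi_m}{\phi_n}\Bigr)^iW(\phi_m),\quad i=0,1,\\
D&=\frac{\phi_nW'(\phi_n)}{W(\phi_n)}=\sum_{j\ne n}\frac{2}{1-\phi_j/\phi_n}.
\end{align*}
Every noise node is smaller than every fitted node. So each factor $1-\phi_m/\phi_j$ lies in $(0,1)$, and $|S_0|,|S_1|\le Y$. Next, the identity $|1-e^u|=e^{\max(u,0)}(1-e^{-|u|})$, with $u=\pm\Delta(\lambda_j-\lambda_n)$, gives
\begin{equation}\label{eq:W}
W(\phi_n)=e^{R\Delta}G(\Delta)^2,\qquad
\Bigl|1-\frac{\phi_j}{\phi_n}\Bigr|\ge G(\Delta)
\end{equation}
for $j\ne n$. In particular, $1+|D|\le(2N-1)/G(\Delta)$. Substituting in \eqref{eq:two} and using \eqref{eq:Y} proves (i).

For (ii), use \eqref{eq:order} to choose $N^*$ with $\lambda_{N^*}\ge\lambda_n+\rho+1$. If $N>N^*$, then $R\ge\rho+1$, so $e^{-R\Delta}\le\min(1,\Delta^{-1})e^{-\rho\Delta}$ for all $\Delta>0$. Since $G(\Delta)\ge1/2$ for large $\Delta$, (i) implies (ii).
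\end{proof}

\begin{remark}
The formulas \eqref{eq:two} are equivalent to the Hermite formulas of \cite[Theorem~1]{KGB}; the saving is in how they are estimated. Normalizing $W$ at the origin leaves only ratios of nodes, and the noise is then bounded by their ordering alone. Also, $D$ stays bounded as $\Delta\to\infty$. The corresponding bound in \cite{KGB} is of order $\Delta^{-1}e^{\Delta(\lambda_N-\lambda_n)}$, a loss which is offset there by the cubic growth of $R$ in $N$. The proof above takes the place of Propositions~1--3 and Lemmas~1--2 of \cite{KGB}, together with the proof of Theorem~2 there. As only differences of eigenvalues occur, unstable modes need no separate treatment.
\end{remark}

\begin{remark}\label{rem:uniform}
The proof in \cite{KGB} works on any prescribed half-line $\Delta\ge\underline\Delta>0$, with $\zeta_\lambda$ independent of $n$ and $N$. The same is true here. Replacing $1/2$ in the last step by any $\gamma\in(0,G(\underline\Delta)]$ gives \eqref{eq:target} for all $\Delta\ge\underline\Delta$, with
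\[
\zeta_y=(2N-1)Y\gamma^{-3},\qquad \zeta_\lambda=N_2M_y\gamma^{-2}.
\]
By Proposition~\ref{prop:gap}, $\gamma=e^{-\pi^2/(3g\underline\Delta)}$ serves for all $n$ and $N$.
\end{remark}

Numerical evidence in \cite[Remark~5]{KGB} indicated that decay does not require $N$ to be large. Passing to the limit in \eqref{eq:two} confirms this and identifies the rate.

\begin{corollary}\label{cor:sharp}
Let $S=\sum_{m\in\mathcal{T}}y_m$. For all $N\ge1$ and $n\in[N]$,
\begin{align*}
\lim_{\Delta\to\infty}e^{R\Delta}\Ky(n)&=\bigl(2(N-n)+1\bigr)S,\\
\lim_{\Delta\to\infty}\Delta e^{R\Delta}\Kl(n)&=S/y_n.
\end{align*}
Hence, if $S\neq0$, the two bounds \eqref{eq:target} hold for large $\Delta$ with some constants if and only if $\rho<R$.
\end{corollary}
\begin{proof}
For $j>k$ we have $\phi_j/\phi_k\to0$. Thus $S_0,S_1\to S$. The terms of $D$ tend to $2$ for $j>n$ and to $0$ for $j<n$. Finally, $e^{-R\Delta}W(\phi_n)\to1$ by \eqref{eq:W}.
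\end{proof}

Since \eqref{eq:bounds} holds for all $N$ and $\Delta$, it also applies when $N$ grows.

\begin{corollary}\label{cor:regimes}
Let $\eta\in(0,1)$, $\tau>0$ and $\Gamma=b(1-\eta)^3/4$, with $b$ from Proposition~\ref{prop:gap}. For all sufficiently large $N$, all $n\le\eta N$ and all $\Delta\ge\tau/N$,
\[
|\Ky(n)|\le Ye^{-\Gamma\Delta N^3},\quad
|\Kl(n)|\le\frac{N_2M_y}{\Delta}e^{-\Gamma\Delta N^3}.
\]
\end{corollary}
\begin{proof}
Proposition~\ref{prop:gap} and $j^2-n^2\ge(j-n)^2$ for $j>n$ give
\[
R\ge\tfrac23b(N-n)^3-4\beta N\ge2\Gamma N^3
\]
for large $N$. The same proposition gives
\[
G(\Delta)^{-2}\le(2N-1)G(\Delta)^{-3}\le e^{(2+\pi^2/(g\tau))N}.
\]
For large $N$, this is at most $e^{\Gamma\tau N^2}\le e^{\Gamma\Delta N^3}$. Now apply \eqref{eq:bounds}.
\end{proof}

When $Y$ and $M_y$ are bounded independently of $N$, as in \cite{KBG}, fixing $\Delta$, $N$ or $N\Delta$ yields exponential decay in $N^3$, $\Delta$ or $N^2$, respectively. In the last case the factor $\Delta^{-1}=O(N)$ is absorbed by halving $\Gamma$. These are the three rates of \cite[Theorem~2]{KBG}.

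\section{A Worked Example}
The condition numbers for $N=4$, $N_2=1$, $\lambda_j=j^2$ and $y_j=1$ are computed numerically in \cite[Section~V-A]{KGB}. Corollary~\ref{cor:sharp} gives their leading terms as $\Delta\to\infty$:
\[
\begin{array}{c|c|c|c}
n&R&\Ky(n)&\Kl(n)\\ \hline
1&52&7e^{-52\Delta}&\Delta^{-1}e^{-52\Delta}\\
2&34&5e^{-34\Delta}&\Delta^{-1}e^{-34\Delta}\\
3&14&3e^{-14\Delta}&\Delta^{-1}e^{-14\Delta}\\
4&0&1&\Delta^{-1}
\end{array}
\]
For this spectrum, the sufficient condition in the proof of \cite[Theorem~2]{KGB} is at best $\rho<R-16$, which gives no decay for $n=3$. The exact condition is $\rho<R$. The last row shows that exponential decay can fail for $n=N$.

\end{document}
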